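# A Polynomial Algorithm for the Capacitated Lot Sizing Problem with Minimum Order Quantities over Exponentially Many Identical Seasons

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider single-item lot sizing with a constant capacity and a constant minimum order quantity when the horizon consists of $N$ identical seasons of $n$ periods. The data are integers, holding costs are linear and positive, and the set-up cost is constant, possibly zero. Algorithms that process every period are exponential in the length of this input, even for constant demand. We give an exact algorithm that is polynomial in $n$, $\log N$ and the encoding length of the data. It describes an optimal plan by $O(n)$ runs of equal lots, of which at most three groups are repeated. The same method finds a cyclic plan of least average cost in polynomial time, although every such plan may be exponentially long.

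**Keywords:** capacitated lot sizing; minimum order quantities; seasonal demand; high multiplicity; Monge property

## 1 Introduction

In the capacitated lot sizing problem with minimum order quantity (MOQ), each of $T$ periods is either idle or yields between $L$ and $U$ units, and a known demand must be met on time. The lower bound protects economies of scale where a set-up cost is hard to estimate (Anderson and Cheah, 1993).

Without an MOQ, the constant-capacity problem was solved in $O(T^4)$ time by Florian and Klein (1971) and, for linear holding costs, in $O(T^3)$ time by van Hoesel and Wagelmans (1996). With an MOQ, Okhrin and Richter (2010) gave an $O(T^3)$ algorithm for minimizing total inventory. More general costs and bounds are treated by Hellion et al. (2012), Park and Klabjan (2015), Ou (2017), Papadopoulos (2026) and Mehiri et al. (2026). All these algorithms visit every period.

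Okhrin and Richter show that between two periods with zero inventory an optimal plan is a *triple solution*: minimum lots, then one intermediate lot, then maximum lots. A few numbers thus describe the lot sizes of a sub-problem, however long it is. This raises a question. If demand repeats from season to season, does the *whole* optimal plan have a short description, and can it be found without unrolling the horizon?

Periodic data have been studied by Graves and Orlin (1980), who reduce the uncapacitated infinite-horizon problem to a minimum ratio circuit problem. With an MOQ, however, a single sub-problem may span exponentially many seasons (Section 6), so the arcs of such a network cannot be listed. Repeated squaring of a matrix indexed by inventory levels is only pseudo-polynomial. We know of no earlier polynomial algorithm, even for constant demand.

This paper makes three contributions. First, it reduces the problem to a shortest path problem with a periodic Monge cost, although lots must sometimes be made before they are due. Secondly, it solves this problem in polynomial time, which answers both parts of the question affirmatively. Thirdly, it computes an optimal cyclic plan in polynomial time.

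Several ideas are borrowed. The ordering of periodic minimizers and the crossing arguments come from Aubry–Mather theory (Aubry and Le Daeron, 1983; Bangert, 1988), which Delon et al. (2010) applied algorithmically to transport on a circle. Convexity in the number of arcs of a Monge path, and the splicing of such paths, appear in Aggarwal et al. (1994). We prove the versions that we need. Apart from textbook facts, we use without proof only the theorem of Barvinok (1994): the integer points of a rational polytope of fixed dimension can be counted in polynomial time.

Section 2 states the problem and Section 3 turns plans into paths. Section 4 studies optimal paths, Section 5 gives the algorithm, and Section 6 treats cyclic plans. Section 7 concludes. The proofs are in the Appendix.

## 2 Problem Formulation and Solvability

The input consists of integers $N\ge1$, $1\le L<U$, $s\ge0$, demands $d_1,\dots,d_n\ge0$ and holding costs $h_1,\dots,h_n\ge1$, all written in binary. We extend $d_j$ and $h_j$ with period $n$ to all integers $j$ and put $T=nN$. The problem is

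$$
\begin{aligned}
\min\ &\sum_{j=1}^{T}(sY_j+h_jI_j)\\
&I_j=I_{j-1}+X_j-d_j,\qquad LY_j\le X_j\le UY_j,\qquad Y_j\in\{0,1\},\\
&I_j\ge0,\qquad I_0=I_T=0,\qquad j=1,\dots,T.
\end{aligned}\tag{1}
$$

The model of Okhrin and Richter has $s=0$ and $h_j=1$. Define $D_j$ and $H_j$ by $D_0=H_0=0$, $D_j-D_{j-1}=d_j$ and $H_{j+1}-H_j=h_j$. Let $D=D_n>0$. For fixed $Y$, problem (1) is a network flow problem, so a solvable instance has an integral optimal plan.

The following preprocessing is standard.

**Lemma 1 (smoothing).** *If (1) is solvable, then $D_j\le jU$ for $1\le j\le n$. Under this condition, replacing $D_j$ by $\max_{j\le l\le n}\{D_l-(l-j)U\}$ in each season preserves $D$ and the feasible production plans, changes the objective by a known constant, and gives $0\le d_j\le U$.*

From now on $d_j\le U$. The algorithm decides solvability along the way.

## 3 Paths and Triple Solutions

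Number the units of demand $0,1,2,\dots$. Unit $y$ is needed in period $\tau(y)=\min\{j:D_j>y\}$. The integers with a common value of $\tau$ form a *cell*.

A *lot* is a pair of integers $(y,z)$ with $L\le z-y\le U$. It has *tail* $y$ and *head* $z$, consists of the units $y,\dots,z-1$, and is *due* in period $\tau(y)$. A *path* is a sequence of *levels* $y_k$, indexed by consecutive *positions* $k$, in which each $(y_k,y_{k+1})$ is a lot. We draw it through the points $(k,y_k)$. A point whose level equals some $D_j$ is a *node*.

A lot is a *double* if $\tau(y)=\tau(z)$. The next lot is then due in the same period, so one of the two must be made early. This cannot always be avoided: for $L=2$, $U=3$ and demands $(0,3,1)$, the only plan is $(2,2,0)$. We charge a double for the time back to the last free period, *as if all earlier lots had size $L$*:

$$
r(y)=\min\{r\ge1:\tau(y-rL)<\tau(y)-r\},\qquad \pi(y)=L\,(H_{\tau(y)}-H_{\tau(y)-r(y)}).
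$$

If $r(y)=\infty$, the double is *forbidden* and $\pi(y)=M$. With $[\cdot]$ denoting an indicator, define

$$
c_0(y,z)=s+\sum_{x=y}^{z-1}(H_{\tau(x)}-H_{\tau(y)})+[\tau(y)=\tau(z)]\,\pi(y),\tag{2}
$$

$$
c(y,z)=Mc_0(y,z)+2U\,(y\bmod D)+(z-y)^2.\tag{3}
$$

The last two terms of (3) only break ties. Let $C$ be an integer of polynomial length that bounds their sum and bounds $c_0$ on all lots that are not forbidden. Put $M=4NDU^2C$. Both costs are invariant under shifts by $D$. The *cost* of a path is its $c$-cost unless stated otherwise.

A path is in *short form* if it is given by $O(n)$ runs of equal lots, where some disjoint groups of consecutive runs carry a repetition count. The total size of each such group must be a multiple of $D$.

**Lemma 2 (properties of the cost).**

*a) If $(y,z)$ and $(y',z')$ are nested lots, meaning $y<y'$ and $z'<z$, then $(y,z')$ and $(y',z)$ are lots of smaller total cost.*

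*b) Let $P\le P'$ be different paths with the same ends, lying in the same cell at every position. Then $P$ is cheaper.*

*c) For a path in short form, the costs (2) and (3), the level at a given position, and $\sum_k\lfloor(x-y_k)/D\rfloor$ for a given $x$ can be computed in polynomial time.*

By a), the pointwise minimum and maximum of two paths on the same positions are paths of no greater total cost.

For a point put $\lambda(k,y)=y-kL$ and $\mu(k,y)=kU-y$. Both are non-decreasing along a path. A path from $A$ to $B$ exists exactly when $\lambda(A)\le\lambda(B)$ and $\mu(A)\le\mu(B)$. The lowest one is the *triple*

$$
\Delta(A,B):\qquad y_k=\max\{kL+\lambda(A),\ kU-\mu(B)\}.
$$

It consists of minimum lots, at most one intermediate lot, and maximum lots, in this order.

A *task* $(\mathcal O,B)$ has an end point $B=(k_B,y_B)$ and a set $\mathcal O$ of points. This set contains the start $A=(k_A,y_A)$ and possibly some nodes, with distinct positions in $[k_A+1,k_A+n]$ and levels at most $y_A+D$. A *solution* is a path from $A$ to $B$ that is on or above every point of $\mathcal O$ whose position it reaches. The task is *free* if $\mathcal O=\{A\}$. Problem (1) with $q$ lots gives the task

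$$
\mathcal T_q:\qquad \mathcal O=\{(k,D_k):0\le k\le n\},\qquad B=(q,ND).
$$

Here $\mathcal O$ prevents production before period 1.

**Lemma 3 (triple solution).** *If a cheapest solution of a task is cut at all its nodes, every piece is a triple.*

For a path put $\kappa_k=\tau(y_k)-k$. This number decreases, by one, exactly at the doubles. For a double $(y_k,y_{k+1})$, let $i(k)$ be the least position with $\kappa_l\ge\kappa_k$ for all $i(k)\le l\le k$, and put $f(k)=i(k)+\kappa_k-1$.

**Lemma 4 (plans and paths).** *Let $P$ be cheapest among the solutions of all tasks $\mathcal T_q$. Problem (1) is solvable if and only if $P$ exists and has no forbidden lot. In that case the $c_0$-cost of $P$ is the optimal value. An optimal plan makes each double $k$ in period $f(k)\ge\tau(y_k)-n$ and every other lot when it is due.*

## 4 Properties of Optimal Paths

An integer *vector* $u=(q,p)$ stands for $q$ lots in $p$ seasons. It acts on points by $(k,y)+u=(k+q,y+pD)$, which preserves nodes and costs. Put $\lambda(u)=pD-qL$ and $\mu(u)=qU-pD$. A non-zero vector is *admissible* if both numbers are non-negative.

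**Lemma 5 (splicing).** *Let $\lambda(\omega)<0<\mu(\omega)$. Let $P^\pm$ be paths from $A$ to $B+g^\pm\omega$, and let $0<t<g^+-g^-$. Then $P^+$ and $P^-+t\omega$ cross. Exchanging their final parts gives, after a shift, paths from $A$ to $B+(g^-+t)\omega$ and to $B+(g^+-t)\omega$ of no greater total cost. Hence the least cost from $A$ to $B+g\omega$ is a convex function of $g$ on an interval. Likewise, the optimal cost of $\mathcal T_q$ is convex in $q$.*

A *loop of type $u$* is a two-way infinite path invariant under $u=(q,p)$. Its cost is that of $q$ consecutive lots. Let $\gamma(u)$ be the least such cost, and call a loop attaining it *optimal*. A two-way infinite path is *taut* if each finite piece is a cheapest path between its ends.

Suppose both ends of a path $P$ are on or below a taut path $S$. Then $\max(P,S)$ has the ends of a piece of $S$, so $\min(P,S)$ costs no more than $P$. The symmetric statement also holds. We call this *clipping*.

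Two non-negative vectors are *neighbours* if their determinant is $\pm1$. A primitive vector $u$ with positive entries is in exactly one way the sum of two neighbours $v,w$, its Farey *parents*. We say that $u$ *splits* if both parents are admissible and $\gamma(u)=\gamma(v)+\gamma(w)$. An admissible primitive vector that does not split is *simple*.

**Lemma 6 (optimal loops).**

*a) For admissible vectors and integers $g\ge1$, we have $\gamma(gu)=g\gamma(u)$ and $\gamma(v+w)\le\gamma(v)+\gamma(w)$. Every optimal loop is taut and contains a node.*

*b) If $u=(q,p)$ is simple, then $q$ consecutive tails of an optimal loop are distinct modulo $D$. Hence $q\le D$ and $p\le U$. The translates of this loop can be numbered $\cdots<S^0<S^1<\cdots$ so that $S^m+(a,b)=S^{m+bq-ap}$.*

We call these translates the *tracks* of $u$. The *rank* $\operatorname{rk}_u(Z)$ of a point $Z$ is the largest $m$ such that $Z$ is on or above $S^m$. Put $\operatorname{rk}_u(\mathcal O)=\max_{Z\in\mathcal O}\operatorname{rk}_u(Z)$. Given the loop in short form, tracks and ranks are computable in polynomial time, as the proof shows.

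The next lemma is the core of the method. A task that crosses few tracks is easy, however long it is.

**Lemma 7 (narrow tasks).** *Let $v$ be simple, with an optimal loop given in short form. A solvable task with $|\operatorname{rk}_v(B)-\operatorname{rk}_v(\mathcal O)|\le1$ can be solved in polynomial time. The output is in short form with at most one repeated group.*

**Lemma 8 (neighbouring loops).** *Let $u$ be admissible, and let $w$ be a neighbour of $u$ that is either inadmissible, or simple with an optimal loop given in short form. Then an optimal loop of type $u$ can be computed in short form in polynomial time. If $u$ is simple, the output has no repeated group.*

Now fix a solvable task in which no level of $\mathcal O$ exceeds $y_B$. This covers $\mathcal T_q$ and free tasks. We classify the non-negative primitive vectors that do not split:

- An inadmissible $u$ is *low* if $\lambda(u)<0$ and *high* if $\mu(u)<0$.
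- A simple $u$ is *low*, *balanced* or *high* according as $\operatorname{rk}_u(B)-\operatorname{rk}_u(\mathcal O)$ is positive, zero or negative. We use the first optimal loop computed for $u$.

**Lemma 9 (splitting).** *Suppose $v+w$ splits into a low parent $v$ and a high parent $w$, whose loops have been computed by Lemma 8. Then the task can be solved in polynomial time, in short form with at most three repeated groups.*

## 5 The Algorithm

The following search in the Farey tree solves the fixed task.

*Step 1:* Put $v:=(1,0)$ and $w:=(0,1)$.

*Step 2:* Classify $u=v+w$, using Lemma 8.

*Step 3:* If $u$ is balanced, apply Lemma 7 to it and stop.

*Step 4:* If $u$ splits, apply Lemma 9 and stop.

*Step 5:* If $u$ is low, find by bisection some $g\in[1,D+U]$ such that $v+gw$ is low and $v+(g+1)w$ is not. Put $v:=v+gw$ and return to Step 2.

*Step 6:* If $u$ is high, find in the same way some $g$ such that $w+gv$ is high and $w+(g+1)v$ is not. Put $w:=w+gv$ and return to Step 2.

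**Lemma 10 (search).** *The search is well defined, stops after $O(\log(D+U))$ rounds, and returns a cheapest solution in polynomial time.*

An outer bisection on the number of lots completes the algorithm.

**Theorem 1 (identical seasons).** *Problem (1) can be solved, or found unsolvable, in time polynomial in $n$, $\log N$ and the encoding length of the other data. The algorithm returns the optimal value and the lots of an optimal plan, listed in order of use as $O(n)$ runs of equal lots with at most three repeated groups. From this list, $X_j$ and $I_j$ can be computed for any given period $j$ in polynomial time.*

**Note.** By integrality, $L=0$ can be replaced by $L=1$. A missing capacity can be replaced by $U=ND+L$. If $L=U$, there is at most one path and it has no doubles, so Lemma 2 c) suffices.

## 6 Cyclic Plans

A *cyclic plan* covers some number $p$ of seasons and satisfies the constraints of (1), except that $I_0=I_{pn}$ may be any non-negative number. Such plans exist exactly when $D\le nU$.

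**Theorem 2 (cyclic plans).** *If $D\le nU$, a cyclic plan of least cost per season, over all $p$, can be computed in short form in polynomial time. It has $p\le U$.*

The short form is indispensable, as the following example shows.

**Example.** Let $n=1$, $h_1=1$, $s=0$, $L=2a^2$, $d=d_1=L-1$ and $U=2d$, where $a\ge2$. Each production period raises the inventory by at least one, so a cyclic plan has idle periods. Cut the plan after each of them.

In a piece of $t$ periods, the opening inventories are at least $0,1,\dots,t-2$ in the production periods and at least $d$ in the idle period. Their average is therefore at least

$$
\frac{(t-1)(t-2)/2+d}{t}=\frac t2+\frac{2a^2}{t}-\frac32\ \ge\ 2a-\frac32 .
$$

The last inequality is strict unless $t=2a$. The bound is attained by $2a-2$ minimum lots, one lot of size $2d-2a+2$, and an idle period. Hence the length of every optimal cycle is a multiple of $\sqrt{2L}$, which is exponential in the input length.

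## 7 Conclusions

For seasonal data, the lot sizing problem with constant capacity and MOQ can be solved without unrolling the horizon. The number of runs needed to describe an optimal plan depends only on the length of a season.

The result is one of complexity. The degree of the polynomial is high, and the algorithm has not been implemented. The proofs use a constant set-up cost, constant bounds and a whole number of seasons. We leave open whether the algorithm can be made strongly polynomial.

## Appendix

**Proof of Lemma 1.** Cumulative production satisfies $x_j\le jU$ and $x_j\ge x_l-(l-j)U$ for $l\ge j$. This gives the necessary condition. It also shows that in every season $x_j\ge D'_j\ge D_j$, where $D'_j$ is the new cumulative demand. We have $D'_0=0$, $D'_n=D$ and $D'_{j-1}=\max\{D_{j-1},D'_j-U\}$, so the new demands lie in $[0,U]$. Each inventory changes by an amount independent of the plan. □

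**Proof of Lemma 2.** We first show that the tail $y$ of a double has

$$r(y)\le n\quad\text{or}\quad r(y)=\infty.\tag{4}$$

If $nL\le D$, then $\tau(y-rL)\ge\tau(y-(r-n)L)-n$. So whenever $r>n$ satisfies the inequality defining $r(y)$, so does $r-n$. If $nL>D$, then $n\ge2$, because a cell containing a double has more than $L$ elements. Moreover $\tau(y-(n-1)L)\le\tau(y+L-D)=\tau(y)-n$, so $r(y)\le n-1$.

Within a cell, $r$ and hence $\pi$ are non-decreasing.

a) The new sizes lie strictly between the old ones, so the sum of squares decreases. The sums in (2) change by $(H_{\tau(y)}-H_{\tau(y')})(z-z')\le0$. If one new lot is a double, then $(y',z')$ was a double, and its charge $\pi(y')$ is at least the new charge. If both new lots are doubles, so were both old ones, with the same charges.

b) With the cells fixed, the total of the sums in (2) is affine in the levels. The coefficient of $y_k$ is $H_{\tau(y_k)}-H_{\tau(y_{k-1})}\ge0$. The doubles are the same, and their charges are no larger on $P$.

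Let $\delta>0$ be the sum of the level differences. Passing from $P'$ to $P$ lowers the second terms of (3) by $2U\delta$. By summation by parts, it raises the squares by at most $2(U-L)\delta$.

c) Fix a lot size $X$. By (4), the costs of $(y,y+X)$ are affine in $y\bmod D$ on each of $O(n^2)$ computable intervals. These are delimited by the residues at which $y+X$ or one of $y,y-L,\dots,y-nL$ changes cell.

For a run starting at $y$, one interval contributes the sum of a non-negative integer affine function over the pairs $(i,m)$ for which $y+iX-mD$ lies in that interval and $i$ lies in the run. This is the number of integer points in a three-dimensional polytope, so Barvinok's theorem applies. The floor sums are treated likewise. Repetitions only add multiples of $D$ to the levels. □

**Proof of Lemma 3.** Consider an interior point that is not a node. If the lot before it exceeds $L$ and the lot after it is below $U$, we can lower the point by one. It stays in its cell and respects $\mathcal O$, contradicting Lemma 2 b). So once a lot exceeds $L$, all further lots up to the next node or the end have size $U$. □

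**Proof of Lemma 4.** The paths in question have at most $ND$ lots. By the choice of $M$, the path $P$ minimizes the $c_0$-cost, and it avoids forbidden lots if any of these paths does.

*From plans to paths.* Take an optimal integral plan with levels $y_0,\dots,y_q$, and let lot $k$ be made in period $t_k$. Since $k+1\le t_k\le\tau(y_k)$, the levels solve $\mathcal T_q$. The plan has two further properties.

(i) If lot $k-1$ exceeds $L$ and lot $k$ is below $U$, then $y_k=D_{t_k-1}$. Otherwise one unit could be postponed.

(ii) A lot with $t_k<\tau(y_k)$ has size $L$. Indeed, it is wholly in stock at the end of period $t_k$. Since $d_j\le U$, the stock does not fall before the first later period that produces less than $U$, and such a period exists because $I_T=0$. If that period is idle, the whole lot could be moved there. Otherwise one unit could be moved, unless the lot has size $L$.

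Let lot $k$ be a double, and let $i=i(k)$. It is not the last lot. For $i\le l\le k$,

$$t_l-l\le t_{k+1}-(k+1)\le\kappa_k-1<\kappa_l .$$

So lot $l$ has size $L$, and it is held at the end of period $l+\kappa_k-1$, before it is due. These periods run through $f(k),\dots,\tau(y_k)-1$. Different doubles use different pairs of a lot and a period, because two doubles with equal $\kappa_k$ have disjoint ranges $[i(k),k]$. Hence the plan pays at least $L(H_{\tau(y_k)}-H_{f(k)})$ for each double, on top of the first two terms of (2).

We claim that $\tau(y_i-L)<f(k)$. If lot $i-1$ exists and has size $L$, this follows from $\kappa_{i-1}<\kappa_k$. Otherwise $y_i=D_{t_i-1}$, by (i) or because $i=0$, and then $\tau(y_i-L)<t_i\le f(k)$.

Now $y_i-L=y_k-(k-i+1)L$ and $f(k)=\tau(y_k)-(k-i+1)$. The claim therefore gives $r(y_k)\le k-i+1$. So no lot is forbidden, and the $c_0$-cost is at most the cost of the plan.

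*The doubles of $P$ have size $L$.* Assume that $P$ has no forbidden lot, and let $(y,z)$ be a double due in period $j$ with $z>y+L$. Let $m\ge1$ be least with $z+mU\ge D_{j+m}$. For $0\le a<m$,

$$D_{j+a-1}+L\le D_{j-1}+aU+L<z+aU<D_{j+a}.$$

None of these levels gives a node. By Lemma 3, the path continues through $z+U,\dots,z+mU$, and in particular $m$ exists.

Raise $z+aU$ to $D_{j+a}$ for $0\le a<m$. By the displayed inequalities, all new sizes lie in $[L,U]$. The first $m$ new lots have $c_0$-cost $s$ each. The last one consists of units of the old last lot, which was due in period $j+m-1$, and it is due no earlier than $j+m$. If it is a double, it is due no earlier than $j+m+1$ and has $r=1$. In both cases its $c_0$-cost has not grown. The positive charge $\pi(y)$ has disappeared, a contradiction.

*From $P$ to a plan.* Since $y_{k-r}\le y_k-rL$, a double with $r=r(y_k)\le k$ satisfies

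$$\kappa_{k-r}<\kappa_k.\tag{5}$$

The set $\mathcal O$ gives $\kappa_k\ge1$ for $k\le n$. A first later drop to $0$ would contradict (4) and (5). So $\kappa_k\ge1$ throughout, and every double has $f(k)\ge\kappa_{k+1}\ge1$.

With $i=i(k)$ we have $f(k)<\tau(y_i)$, and $\tau(y_{i-1})<f(k)$ if $i>0$. So no lot is due in period $f(k)$. The value $f(k)$ determines $i$, then $\kappa_k$, and then $k$. Thus different doubles get different periods. The other lots have distinct due dates, so we obtain a feasible plan.

By (5), $\tau(y_k)-f(k)=k-i+1\le r(y_k)\le n$. As the doubles have size $L$, the plan costs at most the $c_0$-cost of $P$. □

**Proof of Lemma 5.** Put $P'=P^-+t\omega$. Its start has smaller $\lambda$ and larger $\mu$ than the start of $P^+$. Its end has larger $\lambda$ and smaller $\mu$ than the end of $P^+$. Recall that $\lambda$ and $\mu$ are non-decreasing along paths and that $\lambda+\mu=k(U-L)$. It follows that the two ranges of positions overlap, that $P^+>P'$ at the first common position, and that $P^+<P'$ at the last.

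Exchange the final parts at any step from $P^+\ge P'$ to $P^+<P'$. By Lemma 2 a), the total cost does not increase.

For $\mathcal T_q$, take $\omega=(1,0)$ and the last such step. The first new path is on or above $P^+$. The second, shifted back, has level $P^-_k$ or $P^+_{k+t}\ge P^+_k$ at position $k$. So both respect $\mathcal O$. □

**Proof of Lemma 6.** A *system* of type $(q,p)$ is a multiset of $q$ lots, taken modulo $D$, with total size $pD$, whose tails and heads form the same multiset of residues. A loop gives a system.

In a cheapest system, no two shifts of lots by multiples of $D$ are nested. Indeed, nested lots have different sizes, so they are different members, and Lemma 2 a) would improve the system.

Order all these shifted lots by tail and then by head. The tails form a non-decreasing sequence $z_m$ with $z_{m+q}=z_m+D$. The heads are also non-decreasing and form the same multiset. So the lots are $(z_m,z_{m+t})$ for some fixed $t$, and adding their sizes gives $t=p$.

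a) If $(q,p)=gu$ with $u$ primitive, the map $m\mapsto m+p$ divides this system into $g$ loops of type $u$. Hence $\gamma$ is also the least cost of a system, and $\gamma(gu)=g\gamma(u)$. Taking unions of systems gives subadditivity.

Improving a finite piece of an optimal loop would give $\gamma(gu)<g\gamma(u)$ for large $g$. So the loop is taut. A loop without nodes becomes cheaper when all its levels are lowered by one.

b) An optimal loop is a cheapest system. Suppose $z_m=z_{m+1}$, so that $q\ge2$. One parent $v=(q_v,p_v)$ has $pq_v-qp_v=1$. Then $z_{m+q_vp}=z_{m+1}+p_vD=z_m+p_vD$. Thus $q_v$ of the lots form a system of type $v$, and the others form a system of the type of the other parent. With subadditivity, this means that $u$ splits.

So for simple $u$ the sequence $z_m$ is strictly increasing. Hence $q\le D$ and $p\le qU/D\le U$. The tracks are $S^m_k=z_{m+kp}$.

If $y_0,\dots,y_{q-1}$ are the tails of the loop, then $\operatorname{rk}_u(k,y)$ equals $\sum_l\lfloor(y-y_l)/D\rfloor-kp$ up to a constant. The shift that gives a prescribed track is found by Euclid's algorithm. □

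**Proof of Lemma 7.** Write $v=(q,p)$ and let $m=\min\{\operatorname{rk}_v(B),\operatorname{rk}_v(\mathcal O)\}$. A *strip node* is a node with rank in $[m,m+2]$. Nodes with the same residue and the same rank differ by a multiple of $v$. So the strip nodes form at most $3n$ classes modulo $v$.

*The network.* The *anchors* are:

- the points $A$ and $B$;
- the nodes with position in $[k_A,k_A+n]$ and level in $[y_A,y_A+D]$;
- the strip nodes with position in $[k_A,k_A+n+q]$ or in $[k_B-q,k_B]$.

The vertices are the anchors and all strip nodes $Z$ such that, for some anchor $Z'$,

$$|\lambda(Z)-\lambda(Z')|<5n\lambda(v)\quad\text{or}\quad|\mu(Z)-\mu(Z')|<5n\mu(v).\tag{6}$$

There are $O(n^2)$ anchors and $O(n^4)$ vertices, and they can be listed class by class. Every triple between two vertices that respects $\mathcal O$ is an arc.

Let $\bar y$ be the highest level in $\mathcal O$. For strip nodes $Z$ and $Z+gv$ that are vertices, with $g\ge1$ and $Z$ at level at least $\bar y$, we add a *shortcut*. It repeats $g$ times the cheapest chain of triples from $Z$ to $Z+v$ through strip nodes. This chain is a shortest path on $O(n)$ nodes.

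Every route from $A$ to $B$ in the network solves the task. We show that some cheapest solution is a route with $O(n)$ arcs and at most one shortcut. It then suffices to compute a cheapest route with at most one shortcut, using as few arcs as possible.

*Choice of a solution.* The track $S^{m+2}$ passes above $\mathcal O$ and $B$. By clipping, some cheapest solution lies on or below it. Among these, choose $P=(y_k)$ with the greatest sum of levels. Let $k_0$ be the first position with $y_{k_0}\ge\bar y$, or $k_B$ if there is none. Then $k_0\le k_A+n$.

Both $B$ and some point $O\in\mathcal O$ are on or above $S^m$. If $k_0<k_B$, then $P$ is on or above $S^m$ at the earlier of $k_0$ and the position of $O$. Clipping from below cannot raise $P$, by its choice. So all nodes of $P$ from position $k_0$ on are strip nodes.

*Comparison with a shift.* Put $e_k=y_{k+q}-y_k-pD$ for $k_A\le k\le k_B-q$.

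We claim that $\{k:e_k\le0\}$ is an interval. Suppose $e_k,e_l\le0$ and $e$ is positive somewhere between $k$ and $l$. Form one path by replacing $P$ with $\max(P,P-v)$ on $[k,l]$. Form another by replacing $P$ with $\min(P,P+v)$ on $[k+q,l+q]$. Both solve the task, the second because $P+v$ has all levels at least $y_A+D$. Their total cost is at most twice the optimum, so both are cheapest. The first is higher than $P$ and still on or below $S^{m+2}$, a contradiction.

Likewise $\{k\ge k_0:e_k\ge0\}$ is an interval. Here we raise $P$ on $[k+q,l+q]$ and lower it on $[k,l]$. The lowered part keeps its levels at least $\bar y$.

Hence there are $\alpha\ge k_0$ and $\beta\ge\alpha-1$ such that $e$ has one strict sign on $[k_0,\alpha)$, vanishes on $[\alpha,\beta]$, and has one strict sign after $\beta$. If $e$ neither vanishes nor changes sign from $k_0$ on, we take $\alpha=k_0$ and $\beta=k_0-1$.

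Before $k_0$, the path has at most $n$ nodes. Its nodes in $[k_0,\alpha+q)$ lie in different classes, and so do its nodes after $\beta$. Each of these two ranges thus has at most $3n$ nodes.

*Bounding a triple.* If $e_k<0$, the $q$ lots in the window $[k,k+q]$ raise $\lambda$ by less than $\lambda(v)\le q(U-L)$. In particular, they are not all maximum lots. A triple of $P$ that lies in this window, or ends where it ends, therefore raises $\lambda$ by less than $\lambda(v)$: any lots of the triple before the window are minimum lots.

Symmetrically, if $e_k>0$, a triple that lies in the window, or starts where it starts, raises $\mu$ by less than $\mu(v)$. On a stretch of at least $q$ lots where all windows have the same strict sign, every triple has a window of the required kind.

*Locating the nodes.* Nodes of $P$ before position $k_0+q$ are anchors. Consider next the nodes in $[k_0+q,\alpha+q)$, which exist only if $\alpha>k_0$.

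- If $e<0$ on $[k_0,\alpha)$, each triple ending at such a node raises $\lambda$ by less than $\lambda(v)$. So (6) holds with the last anchor on $P$ before position $k_0+q$.
- If $e>0$ on $[k_0,\alpha)$, then $e_\alpha\le0$. Since $\{e\le0\}$ is an interval, $e>0$ on all of $[k_A,\alpha)$. Each of the at most $4n$ triples concerned raises $\mu$ by less than $\mu(v)$. So (6) holds with $A$.

The nodes after $\beta$ are anchors if $k_B-\beta\le q$. Otherwise the bound on triples gives (6) with $B$.

Finally, $P$ is $v$-periodic on $[\alpha,\beta+q]$. If it has a node in $[\alpha+q,\beta]$, it also has translates $Z$ and $Z+gv$ of that node with positions in $[\alpha,\alpha+q)$ and $(\beta,\beta+q]$. Both are vertices, and the shortcut between them costs no more than this part of $P$. □

**Proof of Lemma 8.** By Lemma 6 a), it suffices to solve the free task from $A=(0,D_j)$ to $B=A+u$ for $j=0,\dots,n-1$. If $w$ is simple, the ranks of $A$ and $B$ differ by one, and Lemma 7 applies. A shortcut would repeat a residue within the loop, so none occurs in an optimal loop of simple type $u$.

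Now let $w=(q_w,p_w)$ be inadmissible. Choose $\omega=\pm w$ with $\lambda(\omega)<0<\mu(\omega)$. The function $J(k,y)=q_wy-p_wDk$ is invariant under $\omega$ and strictly monotone, in one direction, along all paths. Also $|J(B)-J(A)|=D$. So the nodes with $J$ between $J(A)$ and $J(B)$ form at most $2n$ classes modulo $\omega$. Fix representatives of these classes, including $A$ and $B$.

*Triple costs are piecewise convex.* For representatives $Z\ne Z'$, let $a(g)$ be the cost of $\Delta(Z,Z'+g\omega)$. Its domain is an explicit interval. Let $g\pm1$ lie in it, and define four lines:

$$\ell_k=kL+\lambda(Z),\quad \ell'_k=\ell_k+\lambda(\omega),\quad b_k=kU-\mu(Z'+(g+1)\omega),\quad b'_k=b_k+\mu(\omega).$$

Apply Lemma 5 with $t=1$ to the triples for $g\pm1$. The crossing paths are $\max(\ell,b)$ and $\max(\ell',b')$. The first new path is $\max(\ell,b')$, which costs $a(g)$. The second, $Q$, equals $\max(\ell',b')$ where $\ell\ge b'$, and equals $\max(\ell,b)$ elsewhere.

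The triple with the ends of $Q$ is $\max(\ell',b)$, which also costs $a(g)$. By Lemma 2 b), $Q$ costs at least $a(g)$ unless some node $G$ lies above this triple and on or below $Q$. Such a node lies above $\ell'$ and $b$, and on or below $\ell$ and $b'$. That is,

$$\lambda(Z)+\lambda(\omega)<\lambda(G)\le\lambda(Z),\qquad \mu(Z'+g\omega)\le\mu(G)<\mu(Z'+(g+1)\omega).$$

It belongs to one of our classes, because it lies between two paths on which $J$ stays in the given range. The first condition selects one member of each class, and the second then determines $g$.

Thus $a(g-1)+a(g+1)\ge2a(g)$ except at no more than $2n$ computable values of $g$. For any $\theta$, we can therefore minimize $a(g)-\theta g$ by bisection on each piece.

*Combining the triples.* Let $F(g)$ be the least cost from $A$ to $B+g\omega$. By Lemma 3, $\min_g\{F(g)-\theta g\}$ is the length of a shortest path in the acyclic network of classes, with arc lengths $\min_g\{a(g)-\theta g\}$.

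By Lemma 5, $F$ is convex, and it is integer-valued. So for $\theta\in\mathbb Z+\frac12$ the minimizer $g(\theta)$ is unique and non-decreasing in $\theta$. It reaches both ends of the domain for values of $\theta$ of polynomial length, and the domain contains $0$.

Bisection finds $\theta$ with $g^-=g(\theta)\le0\le g^+=g(\theta+1)$. Between $g^-$ and $g^+$, all increments of $F$ equal $\theta+\frac12$. If neither $g^-$ nor $g^+$ is zero, splice the two paths with $t=-g^-$, finding a crossing by bisection. Since $F$ is affine on $[g^-,g^+]$, both new paths are cheapest. One of them ends at $B$, and it has $O(n)$ runs. □

**Proof of Lemma 9.** Both parents are simple. The union of their loops is a cheapest system of type $v+w$, so it has no nested lots. Hence a $v$-track and a $w$-track can change order only at a common point.

At such a point, $g$ periods of one track followed by $g$ periods of the other form a loop of cost $\gamma(g(v+w))$. This loop is taut for every $g$. So the two-way infinite paths that switch once from either track to the other, at a common point, are taut.

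Let $V$ and $V'$ be the $v$-tracks of ranks $\operatorname{rk}_v(\mathcal O)+1$ and $\operatorname{rk}_v(B)$. Then $V\le V'$, and $V$ passes above $\mathcal O$. Let $W$ be the $w$-track of rank $\operatorname{rk}_w(\mathcal O)$, which passes above $B$. Let $k^*$ be the last position at which a point of $\mathcal O$ is on or above $W$. Since $y_B$ is at least every level of $\mathcal O$, we have $k^*<k_B$.

At $k^*$ we have $W<V$, and at $k_B$ we have $V<W$. Bisection finds a common point $G$ in between. Clip a cheapest solution from above by "$V$ up to $G$, then $W$", which passes above $\mathcal O$ and $B$. Then clip it on $[k^*,k_B]$ from below by "$W$ up to $G$, then $V$". The result is a cheapest solution through $G$.

Similarly, $V'$ and $W$ have a common point $G'$ from $G$ on and before $k_B$. Clipping the part from $G$ to $B$ by the two paths that switch at $G'$ forces it through $G'$. Between $G$ and $G'$ we may follow $W$, which is taut and passes above $\mathcal O$ there. This part needs one repeated group.

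Two tasks remain. The first is $(\mathcal O,G)$, whose $v$-ranks differ by one. The second leads from $G'$ to $B$ above the later points of $\mathcal O$, and its $v$-ranks are equal. Lemma 7 solves both. □

**Proof of Lemma 10.** Throughout the search, $v$ is low, $w$ is high, and they are neighbours with $v$ of smaller slope $p/q$. The vector $v+gw$ has parents $v+(g-1)w$ and $w$, and it is a neighbour of $w$, as is its first parent. So Lemma 8 supplies all that is needed to classify it. The same holds for $w+gv$.

A simple vector with $\lambda(u)=0$ is not high. Its tracks consist of minimum lots, so a solution that is on or above a track stays there. If the point of $\mathcal O$ with the greatest rank lies beyond $k_B$, then $B$ has at least that rank, because its level is at least as high. Likewise, a simple vector with $\mu(u)=0$ is not low, since $\operatorname{rk}_u(B)\le\operatorname{rk}_u(A)$. So high vectors have $\lambda>0$ and low vectors have $\mu>0$.

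Suppose $u=v+gw$ is low. If it is simple, it is at most $(D,U)$ componentwise by Lemma 6 b). If it is inadmissible, then $(D,L)$ lies strictly inside the cone of the neighbours $u$ and $w$. It is then a positive integer combination of them, and the same bound follows. High vectors $w+gv$ are bounded in the same way, using $(D,U)$.

Hence $v+(D+U+1)w$ is not low, and the bisection in Step 5 finds a suitable $g$. It needs no monotonicity. Step 6 is symmetric.

After Step 5 the new sum is not low, and after Step 6 it is not high. The two steps therefore alternate, and the vectors grow at least as fast as the Fibonacci numbers. So the search stops after $O(\log(D+U))$ rounds. Lemmas 7 and 9 give correctness. □

**Proof of Theorem 1.** Apply Lemma 1. The highest path from $(0,0)$ to $(q,ND)$ has levels $\min\{kU,ND-(q-k)L\}$. Hence $\mathcal T_q$ is solvable exactly when $qU\ge ND$ and $D_k+(q-k)L\le ND$ for $0\le k\le\min\{n,q\}$.

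These values of $q$ form a computable interval, on which the optimal cost is convex by Lemma 5. Bisection with Lemma 10 finds the path $P$ of Lemma 4. Its $c_0$-cost is at least $M$ exactly when it has a forbidden lot.

Every lot is made at most $n$ periods before it is due. So $X_j$ and $I_j$ are determined by the at most $2n+1$ lots due in $[j,j+n]$ and the $n$ lots before them, together with their levels. These are located by bisection on the position. □

**Proof of Theorem 2.** Start the season after a period that minimizes $jU-D_j$. Then $D_j\le jU$ for $j\ge0$, and the smoothing of Lemma 1 applies to cyclic plans as well.

For fixed $p$, an optimal cyclic plan has zero inventory in some period. Cut it there. The first part of the proof of Lemma 4 turns it into a loop without forbidden lots and of no greater $c_0$-cost.

Every loop decomposes at repeated residues into *elementary* loops, each with at most $D$ lots and at most $U$ seasons. So the least $c$-cost per season is attained. A loop attaining it has only elementary parts that attain it too.

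The loop of maximum lots has no doubles. Two different $c_0$-costs per season of elementary loops differ by at least $1/U^2$. By the choice of $M$, a loop of least $c$-cost per season therefore has no forbidden lot and has the least $c_0$-cost per season.

Take such a loop with at most $D$ lots. It is taut and contains a node, so the second part of the proof of Lemma 4 shows that its doubles have size $L$. By (5), the rule $f$ is defined on the whole two-way infinite path. As in the third part of that proof, it gives a cyclic plan of no greater cost, and this plan is optimal.

It remains to find the loop. By Lemma 6 a), $\varphi(q/p)=\gamma(q,p)/p$ is a convex function on the rationals in $[D/U,D/L]$. Each value, with an optimal loop, is obtained by solving $n$ free tasks with Lemma 10. By the decomposition above, the least minimizer $x^*$ comes from an elementary loop. So its numerator is at most $D$ and its denominator is at most $U$.

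The interval has length at least $1/U^2$. Bisection finds the least minimizer of $\varphi$ among the multiples of $1/(2U^2)$ in it, and this point is less than $1/(2U^2)$ away from $x^*$. Only one fraction with denominator at most $U$ is that close, and continued fractions recover it. An optimal loop of this primitive type gives the plan. □
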